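\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\EU}{\mathbf{E}_{\mathrm{unif}}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\gaus}{\mathcal{N}}
\newcommand{\St}{\mathbf{O}_{n,m}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
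\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cG}{\mathcal{G}}

\title{Tight SQ Bounds for Non-Gaussian Component Analysis\\ under Moment Matching Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-Gaussian Component Analysis (NGCA) asks to distinguish the standard Gaussian on $\R^n$ from a distribution that equals $A$ on a hidden $m$-dimensional subspace and is Gaussian on its complement. Diakonikolas, Kane, Ren and Sun showed that this is hard for Statistical Query (SQ) algorithms whenever $A$ matches $d$ Gaussian moments. Their bound is not tight, and it is vacuous once $m+d\gg n^{1/3}$.

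We determine the best SQ lower bound that follows from moment matching, up to a factor $2^{O(d)}$, for all $m,d\le cn$ and any number of queries $q\le 2^{cn}$. When $4$ divides $d$, the critical tolerance is
\[
\Big(\frac{m+d}{n}\Big)^{d/4}+\Big(\frac{\log q}{n}\Big)^{d/2}.
\]
When $d\equiv2\pmod 4$ the first term is larger, and we determine it as well. We also show that an error $\nu$ in the moments costs $\Theta(\nu\sqrt{(m+\log q)/n})$ in the tolerance, in place of $\nu$. The lower bound extends to labeled examples and yields fully exponential SQ lower bounds for concrete tasks. Its main tool is a pathwise form of the Brascamp--Lieb inequality on the rotation group.
\end{abstract}

\section{Introduction}\label{sec:intro}

In Non-Gaussian Component Analysis (NGCA), introduced in~\cite{BKSSM06}, one looks for a subspace on which a high-dimensional distribution fails to be Gaussian. Many learning problems contain NGCA as a special case. General lower bounds for it in the Statistical Query (SQ) model are therefore used as black boxes, and their parameters pass to every application. This paper determines the optimal parameters.

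\paragraph{SQ Model}
An SQ algorithm~\cite{Kea98} sees its input distribution only through approximate expectations.

\begin{definition}[SQ Model]
Given a measurable query $f$ with values in $[-1,1]$, the oracle $\mathrm{STAT}(\tau)$ for a distribution $D$ returns an arbitrary number within $\tau$ of $\E_D[f]$. We call $\tau$ the \emph{tolerance}. An SQ algorithm may be randomized and may choose its queries adaptively.
\end{definition}

Let $\gaus_n$ be the standard Gaussian on $\R^n$, and let $\St=\{\bV\in\R^{n\times m}:\bV^\intercal\bV=\bI_m\}$.

\begin{definition}[Testing Version of NGCA]\label{def:ngca}
Let $n>m\ge1$ and let $A$ be a distribution on $\R^m$. For $\bV\in\St$, let $\p^A_\bV$ be the law of $\bV\by+(\bI-\bV\bV^\intercal)\bx$ for independent $\by\sim A$ and $\bx\sim\gaus_n$. An algorithm \emph{solves NGCA for $A$} if it distinguishes $H_0:D=\gaus_n$ from $H_1:D=\p_\bV^A$ with $\bV$ uniform in $\St$. It must be correct with probability at least $2/3$ under each hypothesis, for every valid oracle.
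\end{definition}

\begin{definition}[Moment Matching]
A distribution $A$ on $\R^m$ is \emph{$(d,\nu)$-matching} if $|\E_A[p]-\E_{\gaus_m}[p]|\le\nu\,\E_{\gaus_m}[p^2]^{1/2}$ for all polynomials $p$ of degree at most $d$.
\end{definition}

The first general SQ lower bound for NGCA~\cite{DKS17} assumed both moment matching and a bound on $\chi^2(A,\gaus_1)$. Diakonikolas, Kane, Ren and Sun~\cite[Theorem 1.5 and Proposition 3.1]{DKRS23} removed the second assumption. Let $d$ be even, $m,d\le n^\lambda/\log n$, $0<c<(1-\lambda)/4$, $\nu<2$, and let $n$ be large. They show that for every $(d,\nu)$-matching $A$, an SQ algorithm needs either $2^{n^{\Omega(c)}}$ queries or tolerance at most
\begin{equation}\label{eq:old}
\frac{\Gamma((m+d)/2)}{\Gamma(m/2)}\;n^{-((1-\lambda)/4-c)d}+(1+o(1))\nu\;.
\end{equation}
They also describe an instance with $m=1$ that is solved with tolerance of order $n^{-(d+2)/4}$. Their method was extended to labeled examples in~\cite{DIKR25}, with a tradeoff of the same form. Recent applications such as~\cite{DK26,DIKM26} rely on these two results, and we know of no stronger SQ bound under moment matching alone. The harmonic-analytic SQ bounds of~\cite{JKMS25,LM26} are stated for square-integrable likelihood ratios, and the bounds of~\cite{DKLP25,Wan26} concern polynomial threshold tests.

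The bound~\eqref{eq:old} leaves three questions open. First, the ratio of Gamma functions is $\Theta(m+d)^{d/2}$, so the bound says nothing when $m+d\gg n^{1/3}$. Does moment matching still imply hardness there? Second, the number of queries is bought with a factor $n^{cd}$ in the tolerance. What is the true tradeoff? Third, must the error $\nu$ be paid in full? We answer all three.

\subsection{Our Results}

\subsubsection{Main Result}

Throughout, $d\ge2$ is even. Define
\[
R=R(n,m,d)=\begin{cases}
\big(\frac{m+d}{n}\big)^{d/4} & \text{if } d\equiv0\pmod 4,\\[4pt]
\big(\frac{m+d}{n}\big)^{(d-2)/4}\min\big\{1,\frac{m+d}{\sqrt{nd}}\big\} & \text{if } d\equiv2\pmod4 .
\end{cases}
\]

\begin{theorem}[Main SQ Lower Bound]\label{thm:main}
There is a universal constant $C$ with the following property. Let $n>m\ge1$, let $\nu\ge0$, and let $A$ be a $(d,\nu)$-matching distribution on $\R^m$. Suppose that an algorithm solves NGCA for $A$ with $q\ge1$ queries to $\mathrm{STAT}(\tau)$, and put $L=1+\ln q$. Then
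\begin{equation}\label{eq:main}
\tau\;\le\;(1+\nu)\,C^d\Big(R+(L/n)^{d/2}\Big)+C\nu\sqrt{\frac{m+L}{n}}\;.
\end{equation}
\end{theorem}

Every term in this bound is necessary. We prove the following converse in Appendix~\ref{app:opt}.

\begin{theorem}[Matching SQ Algorithms]\label{thm:opt}
There is a universal constant $c>0$ with the following property. Let $m+d\le cn$, $L=1+\ln q\le cn$ and $0\le\nu\le1$. Then for some $(d,\nu)$-matching $A$ on $\R^m$, NGCA is solved by $q$ non-adaptive queries of tolerance
\[
c^d\Big(R+(L/n)^{d/2}\Big)+c\,\nu\sqrt{\frac{m+L}{n}}\;.
\]
\end{theorem}

Theorem~\ref{thm:main} implies~\eqref{eq:old} and strengthens it in four ways.
\begin{enumerate}
\item \emph{Number of queries.} For fixed $m,d$ and $\nu=0$, the critical tolerance is $\Theta(n^{-d/4}+(L/n)^{d/2})$. So tolerance $O(n^{-d/4})$ is needed even with $2^{\sqrt n}$ queries, and the tradeoff continues up to $2^{\Omega(n)}$ queries.
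\item \emph{Hidden dimension.} For fixed $d\ge4$ and $\nu=0$, the bound tends to zero whenever $m,L=o(n)$. For $d=2$ the corresponding range is $m=o(\sqrt n)$. By Theorem~\ref{thm:opt}, the dependence on $d$ modulo $4$ belongs to the problem itself.
\item \emph{Number of moments.} If $d=\Omega(n)$ moments match and $m\le cn$, an algorithm needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$.
\item \emph{Approximate matching.} The error $\nu$ is damped by the factor $\sqrt{(m+L)/n}$.
\end{enumerate}
The two theorems agree up to a factor $2^{O(d)}$, which is a constant for fixed $d$. Optimality refers to the class of all $(d,\nu)$-matching distributions. A particular $A$ can be harder.

\subsubsection{Applications}

\paragraph{Labeled Examples}
Lower bounds for supervised learning use the relativized version of NGCA studied in~\cite{DIKR25}. Our bound holds for it with no loss.

\begin{theorem}[SQ Lower Bound with Labels]\label{thm:label}
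Let $\pi$ be a distribution on labels $t$. Let $(A_t)$ be a measurable family of distributions on $\R^m$, where $A_t$ is $(d,\nu_t)$-matching and $\E_\pi[\nu_t]\le\nu$. Consider testing $\gaus_n\otimes\pi$ against the law of $(\bx,t)$ with $t\sim\pi$ and $\bx\sim\p_\bV^{A_t}$, where $\bV$ is uniform in $\St$. Any algorithm that solves this problem with $q$ queries to $\mathrm{STAT}(\tau)$ satisfies~\eqref{eq:main}.
\end{theorem}

We illustrate the new range of parameters on two tasks from~\cite{DKRS23}. The proofs are in Appendix~\ref{app:appl}.

\paragraph{Anti-concentration Detection}
The task is to distinguish $\gaus_n$ from every distribution that puts mass at least $p$ on a hyperplane through the origin. By~\cite[Theorem 1.10]{DKRS23}, it requires $2^{n^{\Omega(1)}}$ queries or tolerance $n^{-\omega(1)}$ as $p\to0$.

\begin{corollary}\label{cor:ac}
An algorithm for this task with $q$ queries to $\mathrm{STAT}(\tau)$ has $\tau\le(Cj/n)^j+(CL/n)^{2j}$ for every integer $1\le j\le1/(9p^2)$, where $L=1+\ln q$. In particular, for $p\le n^{-1/2}$ it needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$.
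\end{corollary}

\paragraph{Learning Periodic Functions}
Here $\bx\sim\gaus_n$ and $y=\cos(2\pi(\delta\langle\bv,\bx\rangle+\zeta))$, where $\bv$ is an unknown unit vector and $\zeta$ is independent centered Gaussian noise, possibly zero. For $\delta>n^c$, the bound of~\cite[Theorem 1.13]{DKRS23} is $2^{n^{\Omega(1)}}$ queries or tolerance $\exp(-n^{c'})$, where $c'<\min(2c,1/10)$. For gradient methods, exponential bounds were obtained by direct Fourier analysis in~\cite{Sha18}.

\begin{corollary}\label{cor:periodic}
Let $\min(\delta^2,n)$ be at least a large constant. An SQ algorithm that finds a hypothesis with squared error at most $1/4$, with probability $2/3$, needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(\min(\delta^2,n))}$.
\end{corollary}

\subsection{Technical Overview}

Fix a query $f$, and let $g_\bV(\by)$ be its Gaussian expectation conditioned on $\bV^\intercal\bx=\by$. It suffices to show that $\E_A[g_\bV]$ is close to $\E_{\gaus_m}[g_\bV]$ on average over any set of matrices $\bV$ of measure $e^{-L}$. This viewpoint is also common in memory lower bounds; see~\cite{PGVSV26} for NGCA with bounded likelihood ratio.

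As in~\cite{DKRS23}, we expand $g_\bV$ in Hermite polynomials, and we use their estimates for the lowest and the highest degrees. Their proof then truncates $A$ to a ball of radius below $n^{1/4}$. This cannot work for large $m$, since a typical $\by$ has norm $\sqrt m$. Moreover, the points $\by$ at which the expansion behaves badly depend on the query. We will instead bound the part of $g_\bV$ of degree at least $d$, on average over $\bV$ and at \emph{every} point $\by$, by a polynomial of degree $d$ in $\by$ with small Gaussian norm. Moment matching then finishes the proof. (Cancelling the low-degree part under the untruncated $A$ also appears in~\cite{Wan26}, for $m=1$ and threshold tests.)

The main step is to describe what our set of matrices reveals about each image $\bV\by$. We attach to the set a random positive semidefinite matrix $\bM$ of trace $O(L)$. Roughly, the set reveals $\bu^\intercal\bM\bu$ nats about $\bV\bu$, for each unit vector $\bu$. The matrix is built from the F\"ollmer drift of Brownian motion on $SO(n)$. This follows Lehec's stochastic proofs of Brascamp--Lieb inequalities~\cite{Leh13,Leh15} and uses the geometry of $SO(n)$ as in~\cite{BCLM11}. We need a pathwise statement, in which $\bM$ stays random. What makes it useful is that $\by^\intercal\bM\by$ is a \emph{quadratic polynomial}, so moment matching controls its $(d/2)$-th moment.

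To apply this, we write each Hermite term of $g_\bV(\by)$ as an average of a homogeneous polynomial at points $\bV\bz$ with $\bz\in\C^m$. Each such value involves only two directions of $\bV$. We split the polynomial into radial and harmonic factors, a decomposition used for index models in~\cite{JKMS25,LM26}. The radial factors do not depend on $\bV$ and produce the term $R$. The harmonic factors are handled by hypercontractivity, as in work on the spherical Radon transform~\cite{KR11}, and produce $(L/n)^{d/2}$. The residue of $d$ modulo $4$ matters because $|\|\by\|^2-m|^{d/2}$ is a polynomial only when $4$ divides $d$.

\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector or tensor, and $\|X\|_r=\E[|X|^r]^{1/r}$ for a random variable. Norms $\|\cdot\|_r$ of functions on $\R^m$ or $\R^n$ refer to the standard Gaussian. For $\bz\in\C^m$ we put $\bz\cdot\bz=\sum_iz_i^2$. The orthogonal projection onto a subspace $W$ is $\Pi_W$, and $\EU$ is the expectation over uniform $\bV\in\St$. The letters $C,c$ denote positive universal constants that may change from line to line. We set
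\[
s=d/2,\qquad \sigma=\sqrt{\frac{m+d}{n}},\qquad
\kappa=\begin{cases}\sigma& s\text{ even},\\ \min\{1,\frac{m+d}{\sqrt{nd}}\}& s\text{ odd}.\end{cases}
\]
Thus $R=\sigma^{s-1}\kappa$ and $\kappa\ge\min(1,\sigma)$.

\paragraph{Gaussian and Spherical Moments}
For independent $\bxi,\bze\sim\gaus_m$, $\bM\succeq0$ and $r\ge1$, Bernstein's inequality and the triangle inequality give
\begin{equation}\label{eq:gauss}
\big\|\|\bxi\|^2-m\big\|_r+\|\langle\bxi,\bze\rangle\|_r\le C(\sqrt{mr}+r),\qquad \|\bxi^\intercal\bM\bxi\|_r\le Cr\tr\bM\;.
\end{equation}
By hypercontractivity~\cite{Jan97}, a polynomial $p$ of degree at most $k$ in Gaussian variables satisfies $\|p\|_r\le r^{k/2}\|p\|_2$ for $r\ge2$, and $\|p\|_2\le3^k\|p\|_1$.

Let $\theta=\|\bV^\intercal\bu\|$ for uniform $\bV$ and a fixed unit vector $\bu$. Then $\theta^2\sim\mathrm{Beta}(\frac m2,\frac{n-m}2)$, so $\E[\theta^{2j}]=\prod_{i<j}\frac{m+2i}{n+2i}$. Taking $j=\lceil r/2\rceil$ gives
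\begin{equation}\label{eq:theta}
\E[\theta^r]\le\Big(\frac{m+r}{n}\Big)^{r/2}\qquad(r>0).
\end{equation}

\paragraph{Hermite Tensors}
The symmetric tensors $\bH_k(\bx)$ are defined by
\begin{equation}\label{eq:gen}
e^{\langle\bt,\bx\rangle-\|\bt\|^2/2}=\sum_{k\ge0}\langle\bH_k(\bx),\bt^{\otimes k}\rangle/\sqrt{k!}\;.
\end{equation}
In one dimension they are the orthonormal Hermite polynomials $h_k$. Every $f\in L^2(\gaus_n)$ equals $\sum_k\langle\bT_k,\bH_k\rangle$, where $\bT_k=\E_{\gaus_n}[f\bH_k]$ and $\sum_k\|\bT_k\|^2=\|f\|_2^2$. By~\eqref{eq:gen},
\begin{equation}\label{eq:shift}
\E_{\bx\sim\gaus_n}[f(\bt+\bx)]=\sum_{k\ge0}\langle\bT_k,\bt^{\otimes k}\rangle/\sqrt{k!}\;.
\end{equation}
The inequality $|h_k(t)|\le e^{t^2/4}$ of~\cite{Ind61} gives, for $\by\in\R^m$,
\begin{equation}\label{eq:cramer}
\|\bH_k(\by)\|^2=\sum_{k_1+\dots+k_m=k}\ \prod_i h_{k_i}(y_i)^2\le\binom{k+m-1}{k}e^{\|\by\|^2/2}\;.
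\end{equation}

\paragraph{Harmonic Polynomials}
Let $\mathcal H_\ell$ be the space of harmonic polynomials on $\R^n$ that are homogeneous of degree $\ell$. Its elements are Hermite polynomials of pure degree $\ell$. Its complexification is irreducible under $O(n)$ and occurs exactly once among the homogeneous polynomials of degree $\ell$. We use the classical harmonic decomposition (see~\cite[Chapter IV]{SW71}) in the following form.

\begin{fact}\label{fct:fischer}
For a symmetric $k$-tensor $\bT$ over $\R^n$ there are $P_{j,\ell}\in\mathcal H_\ell$ such that
\[
\frac{\langle\bT,\bx^{\otimes k}\rangle}{\sqrt{k!}}=\sum_{2j+\ell=k}c_{j,\ell}\,(\bx\cdot\bx)^jP_{j,\ell}(\bx),\qquad \sum_{2j+\ell=k}\|P_{j,\ell}\|_2^2=\|\bT\|^2,
\]
where $c_{j,\ell}^{-2}=4^jj!\prod_{i<j}(n/2+\ell+i)\ge n^jj!$.
\end{fact}

To check the normalization, use the inner product $F(\partial)G$ on homogeneous polynomials of equal degree. The left side has norm $\|\bT\|$, and on $\mathcal H_\ell$ this norm equals $\|\cdot\|_2$. Multiplication by $\bx\cdot\bx$ is adjoint to the Laplacian, which maps $(\bx\cdot\bx)^jP$ to $4j(n/2+\ell+j-1)(\bx\cdot\bx)^{j-1}P$ for $P\in\mathcal H_\ell$.

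\section{SQ-Hardness of NGCA: Proof of Theorem~\ref{thm:main}}\label{sec:main}

The theorem follows from the statement that $L$ nats of information about $\bV$ do little to distinguish one sample of $\p_\bV^A$ from a Gaussian sample. Densities on $\St$ are taken with respect to the uniform distribution.

\begin{proposition}\label{prp:main}
Let $L\ge1$, and let $w\le e^L$ be a probability density on $\St$. For every $(d,\nu)$-matching $A$ and every measurable $f:\R^n\to[-1,1]$,
\[
\Big|\E_{\bV\sim w}\E_{\p_\bV^A}[f]-\E_{\gaus_n}[f]\Big|\le(1+\nu)\,C^d\big(R+(L/n)^{s}\big)+C\nu\sqrt{(m+L)/n}\;.
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:label}]
Theorem~\ref{thm:main} is the case of a single label. Let $\tau_0$ be the bound of Proposition~\ref{prp:main} with $\ln(20q)\le3(1+\ln q)$ in place of $L$. For a query $f(\bx,t)$, let $\Delta_f(\bV)$ be its expectation under the alternative with parameter $\bV$, minus its expectation under the null. The bound of the proposition is affine in $\nu$. Applying it to each label and averaging gives $|\E_{\bV\sim w}[\Delta_f(\bV)]|\le\tau_0$ for all densities $w\le20q$. Hence each of the sets $\{\Delta_f>\tau_0\}$ and $\{\Delta_f<-\tau_0\}$ has measure less than $1/(20q)$, since otherwise we could take $w$ uniform on it.

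Suppose $\tau\ge\tau_0$, and answer every query by its null expectation. The resulting queries do not depend on $\bV$, and the algorithm outputs $H_0$ with probability at least $2/3$. By a union bound, all these answers are also valid under $H_1$ with probability at least $9/10$. So for a suitable oracle the algorithm errs under $H_1$ with probability at least $2/3-1/10>1/3$, a contradiction.
\end{proof}

It remains to prove Proposition~\ref{prp:main}.

\subsection{A Pathwise Brascamp--Lieb Inequality}\label{ssec:bl}

Cauchy--Schwarz gives $\E_w[\psi]\le e^{L/2}\EU[\psi^2]^{1/2}$ for every $\psi$. The next lemma says that a function of a few directions of $\bV$ pays only for the share of $L$ that lies in those directions.

\begin{lemma}\label{lem:bl}
Let $w\le e^L$ be a smooth positive density on $\St$. There is a random pair $(\bV,\bM)$, with $\bV\sim w$ and $\bM\in\R^{m\times m}$ positive semidefinite, such that:
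\begin{itemize}
\item[(a)] $\E[e^{\tr\bM/16}]\le e^{L/2}$.
\item[(b)] For every subspace $W\subseteq\R^m$ and every continuous $\psi:\St\to[0,\infty)$ that depends only on $\bV\Pi_W$,
\[
\E\big[\psi(\bV)\,e^{-\tr(\Pi_W\bM)/2}\big]\le2\,\EU[\psi^2]^{1/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\R^m$ with the span of the first $m$ coordinates of $\R^n$. Regard functions of $\bV$ as functions of $\bU\in SO(n)$ through its first $m$ columns. Equip the skew-symmetric matrices with the inner product $\langle J,J'\rangle=\frac12\tr(J^\intercal J')$ and its norm $|\cdot|$. Define gradients by $\langle\nabla\varphi(\bU),J\rangle=\frac{d}{dt}\varphi(\bU e^{tJ})|_{t=0}$.

Let $B_t$ be a standard Brownian motion in the skew-symmetric matrices. Let $d\bU_t=\bU_t\circ dB_t$ be Brownian motion on $SO(n)$ started from Haar measure, and write $\E_0$ for its expectation. Its semigroup $\mathcal S_t$ commutes with right translations, because the inner product is invariant under conjugation. Since $SO(n)$ is connected, we can fix $T$ with $\EU[(\mathcal S_Tw)^2]\le4$. By It\^o's formula, $w_t=(\mathcal S_{T-t}w)(\bU_t)$ satisfies
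\[
dw_t=w_t\langle\Omega_t,dB_t\rangle,\qquad\Omega_t=(\nabla\log\mathcal S_{T-t}w)(\bU_t)\;.
\]
All integrands here and below are bounded. Define $\E[X]=\E_0[w_TX]$. Let $\bV$ consist of the first $m$ columns of $\bU_T$, so that $\bV\sim w$ under $\E$. Let $\bM$ be the upper left $m\times m$ block of $\int_0^T\Omega_t^\intercal\Omega_t\,dt$.

For (a), put $Q_t=\int_0^t|\Omega_u|^2du$, so that $\tr\bM\le2Q_T$. By It\^o's formula $\sqrt{w_t}\,e^{Q_t/8}$ is a martingale. Therefore
\[
\E[e^{Q_T/8}]\le e^{L/2}\,\E_0[\sqrt{w_T}\,e^{Q_T/8}]=e^{L/2}\,\E_0[\sqrt{w_0}]\le e^{L/2}.
\]

For (b), let $\varphi=\mathcal S_h(\psi^2)+h$ with $h>0$. This function is smooth and positive, and tends uniformly to $\psi^2$ as $h\to0$. Put $\varphi_t=(\mathcal S_{T-t}\varphi)(\bU_t)$, so that $d\varphi_t=\varphi_t\langle\Xi_t,dB_t\rangle$ with $\Xi_t=(\nabla\log\mathcal S_{T-t}\varphi)(\bU_t)$. The function $\psi$ is invariant under right multiplication by rotations that fix $W$ pointwise, and hence so is $\mathcal S_{T-t}\varphi$. Thus $\Xi_t$ is orthogonal to every skew-symmetric $J$ with $J\Pi_W=0$. With $\Omega_t'=\Omega_t-(\bI-\Pi_W)\Omega_t(\bI-\Pi_W)$, we get
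\[
\langle\Omega_t,\Xi_t\rangle=\langle\Omega_t',\Xi_t\rangle,\qquad
|\Omega_t'|^2=\tfrac12\|\Pi_W\Omega_t\Pi_W\|_F^2+\|(\bI-\Pi_W)\Omega_t\Pi_W\|_F^2\le\tr(\Pi_W\Omega_t^\intercal\Omega_t)\;.
\]
The process $Z_t=w_t\sqrt{\varphi_t}\exp(-\frac12\int_0^t|\Omega_u'|^2du)$ has drift
\[
Z_t\Big(\tfrac12\langle\Omega_t',\Xi_t\rangle-\tfrac18|\Xi_t|^2-\tfrac12|\Omega_t'|^2\Big)=-\tfrac12Z_t\,\big|\Omega_t'-\tfrac12\Xi_t\big|^2\le0\;.
\]
Consequently,
\[
\E\big[\sqrt{\varphi(\bU_T)}\,e^{-\tr(\Pi_W\bM)/2}\big]\le\E_0[Z_T]\le\E_0[w_0\sqrt{\varphi_0}]\le2\,\EU[\varphi]^{1/2},
\]
where the last step is Cauchy--Schwarz. Now let $h\to0$.
\end{proof}

For the rest of this section $(\bV,\bM)$ is this pair, and $\E$ refers to it unless indicated otherwise. For $\bz\in\C^m$ we write $\Lambda_\bz=\tr(\Pi_W\bM)$, where $W=\mathrm{span}(\mathrm{Re}\,\bz,\mathrm{Im}\,\bz)$. We will combine Lemma~\ref{lem:bl} with the following hypercontractive estimate, which is proved in Appendix~\ref{app:omitted}.

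\begin{lemma}\label{lem:hyper}
For $P\in\mathcal H_\ell$, $\bz\in\C^m$ and $r\ge2$, we have $\EU[|P(\bV\bz)|^r]^{1/r}\le(3r\|\bz\|^2/n)^{\ell/2}\|P\|_2$.
\end{lemma}

\begin{corollary}\label{cor:harm}
Let $\ell\ge1$, let $P\in\mathcal H_\ell$ with $\|P\|_2\le1$, and let $\bz\in\C^m\setminus\{0\}$. There is a random variable $\eta_\bz\ge0$, with $\|\eta_\bz\|_r\le C(\ell+r)$ for all $r\ge1$, such that
\[
|P(\bV\bz)|\le\Big(\frac{C\|\bz\|^2(\Lambda_\bz+\eta_\bz)}{n\ell}\Big)^{\ell/2}.
\]
\end{corollary}

\begin{proof}
Let $Y=\frac{n\ell}{3\|\bz\|^2}|P(\bV\bz)|^{2/\ell}$. Lemma~\ref{lem:hyper} gives $\EU[Y^i]\le(2\max(\ell,i))^i$ for integers $i\ge1$. Summing the exponential series, $\EU[e^{Y/12}]\le e^{\ell/6}+\sum_{i\ge1}(e/6)^i\le2e^{\ell/6}$. Lemma~\ref{lem:bl}(b) with $\psi=e^{Y/24}$ yields $\E[e^{(Y-12\Lambda_\bz)/24}]\le3e^{\ell/12}$. So we may take $\eta_\bz=\max(Y-12\Lambda_\bz,0)$.
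\end{proof}

\subsection{Fourier Analysis at a Fixed Point}\label{ssec:fourier}

In this subsection $f:\R^n\to[-1,1]$ is continuous and its Hermite coefficients $\bT_k$ decay geometrically in norm. By~\eqref{eq:cramer}, its Hermite series converges to $f$ everywhere, with partial sums dominated by a multiple of $e^{\|\bx\|^2/4}$. Integrating term by term and using~\eqref{eq:gen}, we obtain for all $\bV$ and $\by$
\begin{equation}\label{eq:g}
g_\bV(\by):=\E_{\bx\sim\gaus_n}\big[f(\bV\by+(\bI-\bV\bV^\intercal)\bx)\big]=\sum_{k\ge0}g_{\bV,k}(\by),
\end{equation}
where $g_{\bV,k}(\by)=\langle(\bV^\intercal)^{\otimes k}\bT_k,\bH_k(\by)\rangle$. Note that $|g_\bV|\le1$, that $g_{\bV,0}=\E_{\gaus_n}[f]$, and that $\E_{\p_\bV^A}[f]=\E_A[g_\bV]$. We write $g_\bV^{\ge d}$ and $g_\bV^{>K}$ for the tails of~\eqref{eq:g}.

Fix $\by\in\R^m$. Let $\bz=\by+\bze+i\sqrt2\,\bxi$, where $\bze,\bxi\sim\gaus_m$ are independent of each other and of $(\bV,\bM)$. Since $\E_\bz[e^{\bt\cdot\bz}]=e^{\langle\bt,\by\rangle-\|\bt\|^2/2}$, we have $\bH_k(\by)=\E_\bz[\bz^{\otimes k}]/\sqrt{k!}$. Also $(\bV\bz)\cdot(\bV\bz)=\bz\cdot\bz$. So Fact~\ref{fct:fischer} gives $P_{j,\ell}\in\mathcal H_\ell$ with $\|P_{j,\ell}\|_2\le1$ such that
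\[
g_{\bV,k}(\by)=\sum_{2j+\ell=k}G_{j,\ell},\qquad G_{j,\ell}=c_{j,\ell}\,\E_\bz\big[(\bz\cdot\bz)^jP_{j,\ell}(\bV\bz)\big]\;.
\]
The radial and harmonic factors will be controlled by $\alpha$ and $\beta$ respectively, where
\begin{equation}\label{eq:ab}
\begin{aligned}
X&=\frac{\|\by\|^2-m}{\sqrt{nd}}, &\qquad \alpha&=\sigma+|X|,\\
\beta_0&=\frac{\|\by\|^2+m+d}{n}, & \beta&=\beta_0\Big(1+\frac{\tr\bM}{m+d}\Big)+\frac{\by^\intercal\bM\by}{nd}\;.
\end{aligned}
\end{equation}
Only $\beta$ is random, and $\beta\ge\beta_0$. We also have $\|\by\|^2/n\le\sigma^2+\sigma|X|\le\alpha^2$, and hence $\beta_0\le2\alpha^2$.

We write $\|\cdot\|_{L^r(\bz)}$ for the norm over $\bz$ alone. The next two lemmas are proved in Appendix~\ref{app:omitted}. The first is a Gaussian computation, and the second is~\cite[Lemma 3.7]{DKRS23}.

\begin{lemma}\label{lem:plane}
For every fixed $\bM\succeq0$ and every $r\ge d$, we have $\big\|\|\bz\|^2\Lambda_\bz\big\|_{L^r(\bz)}\le Cnr\beta$.
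\end{lemma}

\begin{lemma}\label{lem:tensor}
For a $k$-tensor $\bT$ and even $a\ge2$, we have $\EU[\|(\bV^\intercal)^{\otimes k}\bT\|^a]\le\E[\theta^{ak/2}]\,\|\bT\|^a$.
\end{lemma}

We can now bound each term $G_{j,\ell}$.

\begin{lemma}\label{lem:term}
Let $k=2j+\ell\ge1$. There is a random variable $b=b_{j,\ell}\ge0$ with $\|b\|_{k+d}\le\beta_0+k/n$ such that
\[
|G_{j,\ell}|\le C^{k+d}\big(\alpha+\sqrt{k/n}\big)^j(\beta+b)^{\ell/2}.
\]
\end{lemma}

\begin{proof}
Put $r=k+d$, so that $\|\by\|^2+m+r=n(\beta_0+k/n)$. By Cauchy--Schwarz and $2j\le r$,
\[
|G_{j,\ell}|\le c_{j,\ell}\,\|\bz\cdot\bz\|_{L^r(\bz)}^j\,\|P_{j,\ell}(\bV\bz)\|_{L^2(\bz)}\;.
\]
We have $\bz\cdot\bz=\|\by+\bze\|^2-2\|\bxi\|^2+2\sqrt2\,i\langle\by+\bze,\bxi\rangle$, with mean $\|\by\|^2-m$. By~\eqref{eq:gauss},
\[
\|\bz\cdot\bz\|_{L^r(\bz)}\le\sqrt{nd}\,|X|+C\sqrt{r(\|\by\|^2+m+r)}\le C\sqrt{nr}\,\big(\alpha+\sqrt{k/n}\big)\;.
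\]
Since $j!\ge r^je^{-r}$, we have $c_{j,\ell}\le e^{r/2}(nr)^{-j/2}$. This accounts for the radial factor. It also settles the case $\ell=0$, with $b=0$.

Let $\ell\ge1$. Corollary~\ref{cor:harm}, Lemma~\ref{lem:plane} and the bounds $\ell\le r$ and $(r/\ell)^\ell\le e^r$ give
\[
\|P_{j,\ell}(\bV\bz)\|_{L^2(\bz)}\le\Big(\frac{C}{n\ell}\big\|\|\bz\|^2(\Lambda_\bz+\eta_\bz)\big\|_{L^r(\bz)}\Big)^{\ell/2}\le C^r(\beta+b')^{\ell/2},
\]
where $b'=\frac1{nr}\big\|\|\bz\|^2\eta_\bz\big\|_{L^r(\bz)}$. For every $\bz\ne0$ we have $\|\eta_\bz\|_r\le Cr$. Hence Fubini's theorem and~\eqref{eq:gauss} give $\|b'\|_r\le\frac Cn\big\|\|\bz\|^2\big\|_{L^r(\bz)}\le C(\beta_0+k/n)$. Take $b=b'/C$.
\end{proof}

The next lemma replaces the truncation of $A$. For $x\ge0$ define
\[
\Psi(x)=\alpha^{s-1}\big(\min(\alpha,1)+x\big)+x^s\;.
\]

\begin{lemma}[Pointwise Remainder Bound]\label{lem:rem}
For every sufficiently small universal constant $\epsilon>0$ there is a constant $C$ such that the following holds. If $m+d\le\epsilon^2n$ and $L\le\epsilon^2n$, then for every $\by\in\R^m$,
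\[
\E\big[|g_\bV^{\ge d}(\by)|\big]\le C^d\,\E[\Psi(\beta)]\;.
\]
\end{lemma}

\begin{proof}
Within this proof the constants $C$ do not depend on $\epsilon$. Let $K=\lceil\epsilon^2n\rceil$, so that $m,d,L\le K\le2\epsilon^2n$. Let $\cG$ be the event that $\alpha\le\epsilon$ and $\beta\le\epsilon$. On $\cG$ we sum the series, and outside $\cG$ we use that $g_\bV$ is bounded. In the first two steps we may assume $\alpha\le\epsilon$, since otherwise $\cG$ is empty. Then $\Psi(\beta)\ge\alpha^s+\beta^s$ and $\|\by\|^2\le K$.

\medskip\noindent\textbf{Degrees $d\le k\le K$, on $\cG$.}
Let $\rho_k=\alpha+\sqrt{k/n}+\min(\beta,\epsilon)\le4\epsilon$. The variable $b$ of Lemma~\ref{lem:term} satisfies $\|b\|_{k+d}\le2\alpha^2+k/n\le\rho_k$. Hence, for $2j+\ell=k$,
\[
\E[\one_\cG|G_{j,\ell}|]\le C^k\,\E[(\rho_k+b)^{k/2}]\le C^k\,\E[\rho_k^{k/2}]\le C^k(4\epsilon)^{(k-d)/2}\,\E[\rho_k^s]\;.
\]
Since $\sqrt{k/n}\le\alpha\sqrt{k/d}$, we have $\rho_k^s\le(2\sqrt{k/d})^s(\alpha+\beta)^s\le C^k\Psi(\beta)$. There are at most $k$ pairs $(j,\ell)$ of degree $k$. For small $\epsilon$, the total contribution is therefore at most
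\[
\sum_{k\ge d}k\,C^k(4\epsilon)^{(k-d)/2}\,\E[\Psi(\beta)]\le C^d\,\E[\Psi(\beta)]\;.
\]

\noindent\textbf{Degrees $k>K$, on $\cG$.}
We use the triangle inequality in $L^2$, Lemma~\ref{lem:tensor} with $a=2$, Cauchy--Schwarz with $\sum_k\|\bT_k\|^2\le1$, and~\eqref{eq:cramer}. They give
\[
\EU\big[g_\bV^{>K}(\by)^2\big]\le e^{K/2}\sum_{k>K}\binom{k+m-1}{k}\E[\theta^k]\le e^{K/2}\,\E\big[\theta^{K/2}(1-\sqrt\theta)^{-m}\big]\;.
\]
Now $1-\sqrt\theta\ge(1-\theta^2)/4$, and $\E[(1-\theta^2)^{-2m}]=\prod_{i=1}^{2m}\frac{n-2i}{n-m-2i}\le4^m$ because $m\le n/6$. By Cauchy--Schwarz and~\eqref{eq:theta}, the right side above is at most $e^{K/2}8^m(3\epsilon^2)^{K/4}$. This is at most $e^{-3K}$ for small $\epsilon$. Since $w\le e^K$,
\[
\E\big[|g_\bV^{>K}(\by)|\big]\le e^{-K}\le\Big(\frac d{4K}\Big)^{d/4}\le(\sigma/\epsilon)^s\le\epsilon^{-s}\,\E[\Psi(\beta)]\;.
\]

\noindent\textbf{Outside $\cG$.}
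Now $\alpha$ is arbitrary. We have $\one_{\cG^c}\le\epsilon^{-s}\Psi(\beta)$, and
\[
|g_\bV^{\ge d}(\by)|\le2+\sum_{1\le2j+\ell<d}|G_{j,\ell}|\;.
\]
In this sum $j\le s-1$ and $\ell/2\le s-j$. So for all $x\ge0$,
\[
\alpha^jx^{\ell/2}\le\max(1,\alpha,x)^{s-1}\max(1,x)\le1+\Psi(x)\;.
\]
For $k<d$ we have $\sqrt{k/n}\le\alpha$, so Lemma~\ref{lem:term} gives $|G_{j,\ell}|\le C^d(1+\Psi(\beta+b))$. Moreover $\|b\|_s\le\beta_0+k/n\le2\beta_0$ and $\beta_0\le\beta$, whence
\[
\E[\Psi(\beta+b)]\le2^s\,\E\big[\Psi(\beta)+\alpha^{s-1}b+b^s\big]\le C^d\,\E[\Psi(\beta)]\;.
\]
Summing over fewer than $d^2$ pairs, we get $\E[\one_{\cG^c}|g_\bV^{\ge d}(\by)|]\le C^d\epsilon^{-s}\,\E[\Psi(\beta)]$. Adding the three contributions proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:main}}

\paragraph{Reductions.}
Fix a small $\epsilon$ as in Lemma~\ref{lem:rem}. If $m+d>\epsilon^2n$ or $L>\epsilon^2n$, then $R+(L/n)^s\ge\epsilon^d$, and the claim is trivial for large $C$. So assume $m+d,L\le\epsilon^2n$.

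The function $\bV\mapsto\E_{\p_\bV^A}[f]$ is bounded, so we may replace $w$ by an approximation in $L^1$. Averaging $w(\bU\bV)$ over $\bU\in SO(n)$, against a smooth positive density concentrated near the identity, we may assume that $w$ is smooth and positive. This preserves $w\le e^L$.

As observed in~\cite{DKRS23}, the mixture $\EU[\p_\bV^A]$ is absolutely continuous. Indeed it is rotation invariant, and its squared radius $\|\by\|^2+\chi^2_{n-m}$ has a density. Hence $\E_{\bV\sim w}[\p_\bV^A]$ is absolutely continuous too. The functions $f_t(\bx)=\E_{\bx'\sim\gaus_n}[f(t\bx+\sqrt{1-t^2}\,\bx')]$ are bounded by $1$ and converge to $f$ in Gaussian measure as $t\uparrow1$. It therefore suffices to treat $f_t$. This function is continuous and has coefficients $t^k\bT_k$, so Section~\ref{ssec:fourier} applies to it. We call it $f$ from now on.

For $1\le k<d$, the polynomial $g_{\bV,k}$ has Gaussian mean zero and norm $\|(\bV^\intercal)^{\otimes k}\bT_k\|$. By moment matching, the left side of the proposition is at most
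\begin{equation}\label{eq:split}
\nu\sum_{k=1}^{d-1}\E\big[\|(\bV^\intercal)^{\otimes k}\bT_k\|\big]+\E_{\by\sim A}\E\big[|g_\bV^{\ge d}(\by)|\big]\;.
\end{equation}

\paragraph{The low degrees.}
Let $Y_k=\|(\bV^\intercal)^{\otimes k}\bT_k\|$ and $a=2\lceil L/k\rceil$. Since $w\le e^L$, we have $\E[Y_k]\le e^{k/2}\EU[Y_k^a]^{1/a}$. For uniform $\bV$, the variable $Y_1$ is distributed as $\theta\|\bT_1\|$. So~\eqref{eq:theta} gives $\E[Y_1]\le C\sqrt{(m+L)/n}$. For $2\le k<d$, Lemma~\ref{lem:tensor} and~\eqref{eq:theta} give
\[
\E[Y_k]\le e^{k/2}\Big(\frac{m+L+k}{n}\Big)^{k/4}\le e^{k/2}(2\epsilon^2)^{(k-2)/4}\sqrt{\frac{2k(m+L)}{n}}\;.
\]
Summing over $k$, the first term of~\eqref{eq:split} is at most $C\nu\sqrt{(m+L)/n}$.

\paragraph{The remainder.}
By Lemma~\ref{lem:rem} and Tonelli's theorem, the second term of~\eqref{eq:split} is at most $C^d\,\E_\bM\E_{\by\sim A}[\Psi(\beta)]$. Here we use that the law of $\bM$ does not depend on $\by$.

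Fix $\bM$ and put $\lambda=\sigma^2+\tr\bM/n$. Both $X$ and $\beta$ are quadratic polynomials in $\by$. By~\eqref{eq:gauss}, their Gaussian norms satisfy $\|X\|_d\le C\sigma$ and $\|\beta\|_d\le C\lambda$. We bound $\Psi(\beta)$ pointwise by $C^dQ(\by)$ for a polynomial $Q$ of degree at most $d$.
\begin{itemize}
\item If $s$ is even, take $Q=\sigma^s+X^s+\beta^s$.
\item If $s$ is odd, take $Q=(\sigma^{s-1}+X^{s-1})(\mu+\beta)+\beta^s$. Here $\mu=1$ if $\kappa=1$, and $\mu=\sigma+(\|\by\|^2+m)/\sqrt{nd}$ otherwise. In either case $\mu\ge\min(\alpha,1)$ and $\|\mu\|_d\le C\kappa$.
\end{itemize}
Recall that $d=2s$ and $\sigma\le\kappa$. In both cases H\"older's inequality gives
\[
\|Q\|_2\le C^d(\sigma^{s-1}\kappa+\sigma^{s-1}\lambda+\lambda^s)\le C^d(R+\lambda^s)\;.
\]
Moment matching gives $\E_A[Q]\le(1+\nu)\|Q\|_2$. Finally, Lemma~\ref{lem:bl}(a) implies $\|\tr\bM\|_s\le C(L+s)$, so
\[
\E[\lambda^s]\le C^d\big(\sigma^{2s}+(L/n)^s\big)\le C^d\big(R+(L/n)^s\big)\;.
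\]
The second term of~\eqref{eq:split} is thus at most $(1+\nu)C^d(R+(L/n)^s)$, as required. \qed

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:hyper}}

We compare a Haar matrix with a Gaussian matrix. This device goes back to~\cite{MP81} and was used for hypercontractivity in~\cite{EKLM24}.

Let $\bG=\bU\bS$ be the polar decomposition of an $n\times n$ standard Gaussian matrix. Then $\bU$ is Haar distributed on $O(n)$ and independent of $\bS=(\bG^\intercal\bG)^{1/2}$, whose law is invariant under conjugation. So the map $F\mapsto\E[F(\bS\,\cdot)]$ on homogeneous polynomials of degree $\ell$ commutes with $O(n)$. By Schur's lemma it acts on $\mathcal H_\ell$ as a scalar $\gamma_\ell$. Evaluating it on $F(\bx)=(x_1-ix_2)^\ell$ at the point $(\be_1+i\be_2)/2$, and using Jensen's inequality, we find
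\[
\gamma_\ell=\E\big[((\bS_{11}+\bS_{22})/2)^\ell\big]\ge(\E[\tr\bS]/n)^\ell\ge(n/3)^{\ell/2}.
\]
The last step is H\"older's inequality $\E[\tr\bS^2]^3\le\E[\tr\bS]^2\,\E[\tr\bS^4]$, together with $\E[\tr\bS^2]=n^2$ and $\E[\tr\bS^4]=n^2(2n+1)\le3n^3$.

Pad $\bz$ with zeros, so that $\bU\bz$ has the law of $\bV\bz$. Since $P(\bU\,\cdot)\in\mathcal H_\ell$, we have $\E[P(\bG\bz)\mid\bU]=\gamma_\ell P(\bU\bz)$. Jensen's inequality and hypercontractivity give
\[
\|P(\bU\bz)\|_r\le\gamma_\ell^{-1}\|P(\bG\bz)\|_r\le(3r/n)^{\ell/2}\|P(\bG\bz)\|_2\;.
\]
The polynomial $P$ is homogeneous and of pure Hermite degree $\ell$, so $\E[P(\bG\bx)P(\bG\bx')]=(\bx\cdot\bx')^\ell\|P\|_2^2$ for real $\bx,\bx'$. This polynomial identity extends to $\bx=\bz$ and $\bx'=\bar\bz$. Thus $\|P(\bG\bz)\|_2=\|\bz\|^\ell\|P\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:plane}}

All norms in this proof are over $\bz$. Since $r\ge d$, by~\eqref{eq:ab} it suffices to show that
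\begin{equation}\label{eq:plane}
\big\|\|\bz\|^2\Lambda_\bz\big\|_r\le C\Big(\by^\intercal\bM\by+r\tr\bM\cdot\Big(1+\frac{\|\by\|^2}{m+r}\Big)\Big)\;.
\end{equation}
By~\eqref{eq:gauss}, $\big\|\|\bz\|^2\big\|_{2r}\le C(\|\by\|^2+m+r)$. If $m\le2r$, then~\eqref{eq:plane} follows from $\Lambda_\bz\le\tr\bM$.

Assume $m>2r$. Let $\ba=\by+\bze$ and $\bu=\ba/\|\ba\|$, and let $\bu'$ be the normalized component of $\bxi$ orthogonal to $\bu$. Then
\begin{equation}\label{eq:three}
\|\bz\|^2\Lambda_\bz=\ba^\intercal\bM\ba+2\|\bxi\|^2\,\bu^\intercal\bM\bu+\|\bz\|^2\,\bu'^\intercal\bM\bu'\;.
\end{equation}
Put $N=\by^\intercal\bM\by+r\tr\bM$. By~\eqref{eq:gauss}, $\|\ba^\intercal\bM\ba\|_{2r}\le CN$ and $\big\|\|\bxi\|^2\big\|_{2r}\le Cm$.

The density of $\ba$ is at most $(2\pi)^{-m/2}$, and the unit ball has volume at most $(2\pi e/m)^{m/2}$. So $\pr[\|\ba\|^2\le e^{-3}m]\le e^{-m}$, and
\[
\|\bu^\intercal\bM\bu\|_{2r}\le CN/m+e^{-m/(2r)}\tr\bM\le CN/m\;.
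\]
Given $\ba$, the vector $\bu'$ is uniform on the unit sphere of an $(m-1)$-dimensional space. Hence $\|\langle\bu',\be\rangle^2\|_{2r}\le Cr/m$ for each unit vector $\be$. Diagonalizing $\bM$ gives $\|\bu'^\intercal\bM\bu'\|_{2r}\le Cr\tr\bM/m$. Applying Cauchy--Schwarz to the last two terms of~\eqref{eq:three} proves~\eqref{eq:plane}. \qed

\subsection{Proof of Lemma~\ref{lem:tensor}}

We give the argument of~\cite{DKRS23}, in a form that needs no symmetry of the tensors involved. Let $N=ak/2$ and $\mathcal A=\EU[(\bV\bV^\intercal)^{\otimes N}]$. The left side of the lemma equals $\langle\bT^{\otimes a/2},\mathcal A\bT^{\otimes a/2}\rangle$, so it suffices to bound the top eigenvalue $\lambda$ of $\mathcal A$. Let $\bS$ be a corresponding eigenvector. Choose unit vectors $\bu_1,\dots,\bu_N$ that maximize $\mu=|\langle\bS,\bu_1\otimes\dots\otimes\bu_N\rangle|$. Then $\mu>0$, and by H\"older's inequality
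\[
\lambda\mu=\Big|\EU\Big\langle\bS,\bigotimes_i\bV\bV^\intercal\bu_i\Big\rangle\Big|\le\mu\,\EU\Big[\prod_i\|\bV^\intercal\bu_i\|\Big]\le\mu\,\E[\theta^N]\;.
\]
Dividing by $\mu$ completes the proof. \qed

\section{Omitted Details on Applications}\label{app:appl}

\subsection{Proof of Corollary~\ref{cor:ac}}

As in~\cite{DKS17,DIKM26}, let $A$ be the Gauss--Hermite quadrature, here with $2j+1$ nodes. It is $(4j,0)$-matching. Its weight at the node $0$ is
\[
\Big(\sum_{k\le2j}h_k(0)^2\Big)^{-1}=\Big(\sum_{i\le j}\binom{2i}{i}4^{-i}\Big)^{-1}\ge\frac1{1+2\sqrt j}\ge p\;.
\]
So $\p_\bv^A$ puts mass at least $p$ on $\bv^\perp$. Apply Theorem~\ref{thm:main} with $m=1$ and $d=4j$. For the last statement take $j=\lfloor cn\rfloor$ with $c$ small. \qed

\subsection{Proof of Corollary~\ref{cor:periodic}}

Let $u\sim\gaus_1$ and $t=\delta u\bmod1$. Let $\pi_0$ be the law of $t$, and let $A_t$ be the law of $u$ given $t$. With $\phi$ the Gaussian density, Poisson summation gives
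\[
\frac1\delta\sum_{u\in(t+\Z)/\delta}h_k(u)\phi(u)=\sum_{a\in\Z}e^{2\pi iat}\,\frac{(-2\pi ia\delta)^k}{\sqrt{k!}}\,e^{-2\pi^2a^2\delta^2}.
\]
The term $a=0$ is $1$ for $k=0$ and vanishes otherwise. Since $|x|^k/\sqrt{k!}\le2^{k/2}e^{x^2/4}$, the other terms total at most $3\cdot2^{k/2}e^{-\pi^2\delta^2}$ in absolute value. Thus every $A_t$ is $(d,Ce^{-\delta^2})$-matching when $d\le\delta^2$.

Take $d=4\lfloor c\min(\delta^2,n)\rfloor$ with $c$ small. By Theorem~\ref{thm:label}, distinguishing $(\bx,\delta\langle\bv,\bx\rangle\bmod1)$ from $\gaus_n\otimes\pi_0$ needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(\min(\delta^2,n))}$.

A query on $(\bx,y)$ becomes a query on $(\bx,t)$ when we set $y=\cos(2\pi(t+\zeta))$ and average over $\zeta$. Under the null, $y$ is independent of $\bx$ and has variance at least $0.49$. So we can run the learner, clip its hypothesis to $[-1,1]$, and estimate its squared error with one more query of constant tolerance. This solves the testing problem. \qed

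\section{Optimality of the Parameters: Proof of Theorem~\ref{thm:opt}}\label{app:opt}

It suffices to attain each of the four quantities $c^dR$, $c^d(L/n)^{d/2}$, $c\nu\sqrt{m/n}$ and $c\nu\sqrt{L/n}$ by a separate instance, and then to choose the best one. In each instance we give at most $q$ queries. With probability at least $2/3$, one of them has a gap of the required size between its expectations under $H_0$ and $H_1$. The algorithm uses a third of this gap as its tolerance. It reports $H_1$ if some answer is inconsistent with $H_0$. By hypothesis, $\sigma$ and $L/n$ are below any constants we need.

Like~\cite[Appendix D]{DKRS23}, we plant a small amount of mass far from the origin and then repair the moments. The following lemma does the repair in any dimension.

\begin{lemma}\label{lem:plant}
Let $B$ be a finite nonnegative measure on $\R^m$ with finite moments, and let $\sum_{k\le d}\|\int\bH_k\,dB\|^2\le N^2$ with $N>0$. There is a $(d,0)$-matching $A$ such that, for all bounded $g$,
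\[
\E_A[g]-\E_{\gaus_m}[g]\ge\frac1{3^dN}\int g\,dB-\|g\|_2\;.
\]
\end{lemma}

\begin{proof}
Polynomials $p$ of degree at most $d$ satisfy $|\int p\,dB|\le N\|p\|_2\le3^dN\|p\|_1$. By the Hahn--Banach theorem there is a function $h$ with $|h|\le1$ and $\E_{\gaus_m}[hp]=(3^dN)^{-1}\int p\,dB$ for all such $p$. Take $A=(3^dN)^{-1}B+(1-h)\gaus_m$.
\end{proof}

\subsection{One Radial Query}\label{app:radial}

For $\omega\in\C$ with $2|\omega|^2\le\mathrm{Re}\,\omega\le1/4$, let
\[
f_\omega(\bx)=(1-2\omega)^{-n/2}\exp\Big(-\frac{\omega}{1-2\omega}\|\bx\|^2\Big)\;.
\]
The real part of $\omega/(1-2\omega)$ is nonnegative, so $|f_\omega|\le(1-2\,\mathrm{Re}\,\omega)^{-n/2}\le e^{2n\,\mathrm{Re}\,\omega}$. For $b\ge-1$ let $B_b=\gaus(0,(1+b)\bI_m)$. Gaussian integration gives
\begin{equation}\label{eq:fomega}
\E_{\bx\sim\gaus_n}[f_\omega(\bt+\bx)]=e^{-\omega\|\bt\|^2},\qquad
\E_{\p_\bV^{B_b}}[f_\omega]=(1+2b\omega)^{-m/2}=\E\big[e^{-\omega b\chi_m^2}\big]\;.
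\end{equation}

\paragraph{The term $R$.}
Let $\Phi(t)=e^{-16dt/n}\sin^{2d}(t/\sqrt{nd})$, which is nonnegative on $\R$. Expand it as $\sum_ia_ie^{-\omega_it}$, where $\sum_i|a_i|=1$, $\mathrm{Re}\,\omega_i=16d/n$ and $|\mathrm{Im}\,\omega_i|\le2\sqrt{d/n}$. These $\omega_i$ are admissible for $d\le n/64$. The function $f=\sum_ia_if_{\omega_i}$ is real, and $|f|\le e^{32d}$. Our query is $e^{-32d}f$.

Since $f$ is radial, its conditional expectation $g=g_\bV$ does not depend on $\bV$. The function $\Phi(\|\bt\|^2)$ vanishes to order $4d$ at the origin. By~\eqref{eq:shift} and~\eqref{eq:fomega}, $f$ has no Hermite components of degree below $4d$. So Lemma~\ref{lem:tensor} and~\eqref{eq:theta} give
\[
\|g\|_2\le\E[\theta^{4d}]^{1/2}\|f\|_2\le(C\sigma^2)^d\;.
\]

Let $b=\sqrt{nd}/(m+d)$, so that $(m+d)b^2=d/\sigma^2$. Take
\[
B=B_b\quad\text{if $s$ is even},\qquad\qquad B=B_b+\kappa^{-s}B_{-\kappa b}\quad\text{if $s$ is odd}.
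\]
In the second case $\kappa b=\min(b,1)$, so $B$ is well defined. For any $b'\ge-1$, the mean of~\eqref{eq:gen} under $B_{b'}$ is $e^{b'\|\bt\|^2/2}$. Hence the odd Hermite moments of $B_{b'}$ vanish, and $\int\bH_{2j}\,dB_{b'}=b'^j\bS_j$ for a fixed tensor $\bS_j$. By Fact~\ref{fct:fischer} in dimension $m$,
\[
\|\bS_j\|^2=\frac1{j!}\prod_{i<j}(m/2+i)\le\frac{(m+d)^j}{j!}\qquad(j\le s).
\]
For even $s$, the sum in Lemma~\ref{lem:plant} is therefore at most $\sum_{j\le s}(d/\sigma^2)^j/j!\le e^d\sigma^{-2s}=e^d/R^2$.

For odd $s$, the coefficient of $\bS_j$ is $b^j+\kappa^{-s}(-\kappa b)^j$. It vanishes at $j=s$, and for $j<s$ its absolute value is at most $2\kappa^{-s}(\kappa b)^j$. Since $\kappa\ge\sigma$, the sum is at most
\[
4\kappa^{-2s}\sum_{j<s}\frac{(d\kappa^2/\sigma^2)^j}{j!}\le4e^d\kappa^{-2s}(\kappa/\sigma)^{2s-2}=4e^d/R^2\;.
\]
In both cases we may take $N=2e^{d/2}/R$.

By~\eqref{eq:fomega} and $\Phi\ge0$, we have $\int g\,dB\ge\E[\Phi(b\chi_m^2)]$. If $\chi_m^2\in[m+d,2(m+d)]$, then $\Phi(b\chi_m^2)\ge(0.7e^{-4})^d$, because $\sin^2\ge0.7$ on $[1,2]$. This event has probability at least
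\[
\pr\big[m-1\le\chi_{m-1}^2\le2(m-1)\big]\cdot\pr\big[d+1\le\chi_1^2\le2(d+1)\big]\ge c^d\;.
\]
Lemma~\ref{lem:plant} now gives a $(d,0)$-matching $A$ for which $f$ has gap at least $c^dR-(C\sigma^2)^d$, for every $\bV$. Since $R\ge\sigma^{d/2}$ and $\sigma$ is small, this is at least $c^dR/2$.

\paragraph{The term $\nu\sqrt{m/n}$.}
If a distribution $B$ has $\chi^2(B,\gaus_m)\le4$, then
\begin{equation}\label{eq:mix}
A=(1-\nu/2)\,\gaus_m+(\nu/2)\,B
\end{equation}
is $(d,\nu)$-matching by Cauchy--Schwarz. Take $B=B_b$ with $b=1/(2\sqrt m)$, so that $1+\chi^2(B,\gaus_m)=(1-b^2)^{-m/2}\le e^{1/4}$. Let $\omega=4/n-i/\sqrt n$. The function $\mathrm{Im}\,f_\omega$ is bounded by $e^8$ and has Gaussian mean zero. By~\eqref{eq:fomega}, its mean under $\p_\bV^A$ is
\[
\frac\nu2\,\mathrm{Im}\,(1+2b\omega)^{-m/2}=\frac\nu2\Big(\frac12\sqrt{m/n}+O(m/n)\Big)\ge c\,\nu\sqrt{m/n}\;.
\]

\subsection{Many Directional Queries}

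If $q$ is below a universal constant, the two remaining terms are dominated by those of Appendix~\ref{app:radial}. So assume that $q$ is large.

Let $t_0=\frac14\sqrt{L/n}$, let $\bv$ be the first column of $\bV$, and draw $q$ independent uniform unit vectors $\bu\in\R^n$. The density of $t=\langle\bu,\bv\rangle$ is at least $c\sqrt n(1-t^2)^{n/2}$. Hence
\[
\pr[t_0\le t\le2t_0]\ge c\sqrt n\,t_0\,e^{-4nt_0^2}\ge c\,q^{-1/4}.
\]
So with probability at least $2/3$, one of the $q$ vectors has $t\in[t_0,2t_0]$. We make one query for each vector and analyze the query of such a $\bu$.

\paragraph{The term $(L/n)^{d/2}$.}
Write $\sin^{2d}(x/\sqrt d)=\sum_ia_i\cos(\omega_ix)$, with $\sum_i|a_i|=1$ and real $|\omega_i|\le2\sqrt d$. Let $F(x)=\sum_ia_ie^{\omega_i^2/2}\cos(\omega_ix)$. Then $|F|\le e^{2d}$ and $\E_{\xi\sim\gaus_1}[F(x+\xi)]=\sin^{2d}(x/\sqrt d)$. By~\eqref{eq:shift}, $F$ has no Hermite components of degree below $2d$. We query $e^{-2d}F(\langle\bu,\bx\rangle)$.

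We take $A=A_1\otimes\gaus_{m-1}$ for a univariate $A_1$. The mean of $F(\langle\bu,\bx\rangle)$ under $\p_\bV^A$ is then $\E_{A_1}[g]$, where $g(y)=\E_\xi[F(ty+\sqrt{1-t^2}\,\xi)]$. This function satisfies $\|g\|_2\le t^{2d}\|F\|_2\le(2et_0)^{2d}$.

Let $A_1$ be given by Lemma~\ref{lem:plant} for $B=\gaus(\sqrt d/t_0,1)$. The sum in that lemma is $\sum_{k\le d}(d/t_0^2)^k/k!\le e^dt_0^{-2d}$, so we may take $N=e^{d/2}t_0^{-d}$. Moreover $\int g\,dB=\sin^{2d}(t/t_0)\ge0.7^d$. Since $t_0$ is small, the gap of $F(\langle\bu,\bx\rangle)$ is at least
\[
(0.14\,t_0)^d-(2et_0)^{2d}\ge c^d(L/n)^{d/2}\;.
\]

\paragraph{The term $\nu\sqrt{L/n}$.}
Use~\eqref{eq:mix} with $B=\gaus(\be_1,\bI_m)$, for which $\chi^2(B,\gaus_m)=e-1$. The query $\sin\langle\bu,\bx\rangle$ has Gaussian mean zero. Under $\p_\bV^A$ its mean is $\frac\nu2e^{-1/2}\sin t\ge c\,\nu\sqrt{L/n}$. This completes the proof of Theorem~\ref{thm:opt}. \qed

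\end{document}
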